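\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\NAM}{\textsc{CMDP-PSRL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\Vert #1\Vert_{TV}}

\title{Posterior Sampling with Long-Term Average Constraints:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study posterior sampling in an ergodic constrained Markov Decision Process with $S$ states, $A$ actions and mixing time $T_M$. Agarwal, Bai and Aggarwal state that their algorithm, \NAM, has expected reward regret and constraint violation $O(T_MS\sqrt{AT\log(AT)})$, plus a term depending on the rate of convergence to stationarity. We give a short, self-contained proof of the Bayesian bound $34\,\E[T_M]\,S\sqrt{AT\log(AT)}$, with no additional term and no Slater condition. The proof solves one Poisson equation per epoch, in the true model. The constraint bound holds with the original rule for ending epochs. For the reward bound we replace that rule by a fixed schedule. A correction is necessary: we show that with the original rule the Bayesian regret on three states can be $\Omega(T^{1-\alpha})$ for any $\alpha>0$, so the reward bound is false as published.
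\end{abstract}

\section{Introduction}

Suppose a data center wants to complete as many jobs as it can within an average energy budget, without knowing how its queues respond to its decisions. This is a learning problem in a constrained Markov Decision Process (CMDP) \citep{altman1999constrained}. Posterior sampling offers a simple strategy: draw a model from the posterior, solve a linear program for it, follow the resulting policy for an epoch, and repeat.

\citet{agarwal2022regret} analyze this strategy under the name \NAM, ending an epoch when the visit count of some state-action pair doubles. Their Theorem~1 states that the reward regret $R(T)$ and each constraint regret $R^k(T)$ satisfy
\begin{equation}\label{eq:claimed}
\E[R(T)],\ \E[R^k(T)]\ \le\ O\Big(T_MS\sqrt{AT\log(AT)}+\frac{CS^2A\log T}{1-\rho}\Big),
\end{equation}
where $C$ and $\rho$ describe convergence to stationarity. Their argument has a feasibility lemma based on Slater's condition, an auxiliary optimistic model, Bellman errors defined by a vanishing discount, and separate mixing and concentration estimates for the rewards and the Bellman errors.

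We replace these steps by one inequality, Lemma~\ref{lem:compare}. To obtain it, we add the error of the sampled model to the reward and solve Poisson's equation in the true model. The inequality telescopes along the trajectory and treats rewards and costs together. It gives \eqref{eq:claimed} without the second term and under weaker hypotheses (Theorem~\ref{thm:upper}).

There is one qualification. \emph{We do not prove the reward bound for the doubling rule, because it is false} (Theorem~\ref{thm:lower}). That rule draws only $O(SA\log T)$ models, and too often all of them discourage the optimal action. We prove the constraint bound for the doubling rule, and both bounds for the same algorithm with epoch $e$ lasting $\lceil e/(SA)\rceil$ steps. The proof of the upper bounds is entirely contained in Section~\ref{sec:analysis}. Section~\ref{sec:lower} and the appendix explain why the correction is needed.

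\section{Related Work}

The confidence sets, the doubling rule and the summation of confidence widths used below come from \citet{jaksch2010near}. The bound on a bias function by a travel time goes back to that paper and to \citet{bartlett2009regal}. \citet{osband2013more} and \citet{russo2014learning} transfer confidence bounds to posterior samples, using the fact that the sample and the truth have the same conditional law. Our Lemmas~\ref{lem:close} and~\ref{lem:count} are versions of these standard arguments.

\citet{osband2016without} observed that this equality of laws cannot be multiplied by a random epoch length. Their example refutes that proof step and leaves open whether the resulting regret bounds hold. The same step occurs in \citet{agarwal2022regret}. For unconstrained problems, \citet{ouyang2017learning} avoid it with a second stopping criterion, which also helps in their simulations. \citet{theocharous2018scalar} and \citet{tang2023efficient} use deterministic schedules. \citet{xu2024continuing} resample at independent random times with mean spacing $\sqrt{T/(SA)}$, which is also the scale of our schedule. The idea of a schedule that ignores the data is theirs.

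For constrained problems, the Bellman error analysis also appears in \citet{agarwal2022concave} and in the monograph of \citet{aggarwal2024constrained}. The closest later result is by \citet{provodin2024efficient}, who state a Bayesian bound in terms of the diameter for the larger class of communicating CMDPs. They use the two stopping criteria of \citet{ouyang2017learning}, exploration phases, a feasibility lemma under Slater's condition, and a lower bound on $T$. They also simulate a failure of \NAM\ on a non-ergodic example. Our counterexample is ergodic, and we do not address their larger class. \citet{chen2022learning} and \citet{yu2026learning} obtain $\tilde O(\sqrt T)$ bounds with other algorithms.

Lemma~\ref{lem:compare} does the work of Lemmas 3--5 of \citet{agarwal2022regret}, whose purpose is likewise to depend only on the mixing time of the true model. Adding model error to the reward is the familiar exploration bonus \citep{strehl2008analysis,qian2019exploration}. Here the bonus appears only in the analysis, and a rescaling keeps the bias bounded.

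\section{Problem Formulation}\label{sec:model}

A CMDP has a set $\cS$ of $S\ge2$ states, a set $\cA$ of $A$ actions, a transition kernel $P(s'|s,a)$, a reward and costs $r,c^1,\dots,c^K:\cS\times\cA\to[0,1]$, and thresholds $C_1,\dots,C_K$. A stationary policy $\pi$ induces the transition matrix $P_\pi(s,s')=\sum_a\pi(a|s)P(s'|s,a)$. We write $(Ph)(s,a)=\sum_{s'}P(s'|s,a)h(s')$, $\ip df=\sum_{s,a}d(s,a)f(s,a)$ and $\tv{\cdot}=\frac12\Vert\cdot\Vert_1$.

\begin{definition}[Mixing time, as in \citealp{agarwal2022regret}]
Let $T^\pi_{s\to s'}$ be the number of steps that the chain $P_\pi$ takes to reach $s'$ from $s$. Set
\[
T_M=T_M(P)=\max_{s\ne s'}\sup_\pi\E\big[T^\pi_{s\to s'}\mid P\big].
\]
\end{definition}

Note that $T_M\ge1$, and that every $P_\pi$ is irreducible when $T_M<\infty$.

\begin{assumption}\label{as:mix}
The kernel $P$ is drawn from a prior $\mu$, independently of the initial state, and $\bar T_M:=\E[T_M(P)]<\infty$.
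\end{assumption}

\begin{assumption}\label{as:known}
The agent knows $\mu$, the reward, the costs and the thresholds.
\end{assumption}

\begin{assumption}\label{as:feasible}
Almost surely, some stationary policy is feasible for $P$: for every $k$, its long-term average of $c^k$ is at most $C_k$.
\end{assumption}

Let $\lambda^*(P)$ be the largest long-term average reward of a feasible policy. The two regrets are
\[
R(T)=T\lambda^*(P)-\sum_{t=1}^Tr(s_t,a_t),\qquad
R^k(T)=\Big(\sum_{t=1}^Tc^k(s_t,a_t)-TC_k\Big)_+ .
\]

We read \eqref{eq:claimed} as a Bayesian statement, as do \citet{provodin2024efficient}. Its published proof invokes the posterior sampling lemma, which requires $P$ to be drawn from the algorithm's prior. Theorem~\ref{thm:lower}(b) shows that both bounds fail for a fixed $P$. \citet{agarwal2022regret} assume a finite mixing time $T_M$, convergence of every $P_\pi$ to stationarity at rate $C\rho^t$ in total variation, and a policy that meets the constraints with slack $\kappa$ at least of order $T^{-1/4}$, up to logarithms and problem constants. These hypotheses imply ours, with $\bar T_M\le T_M$. We also allow the mixing time to be unbounded under the prior.

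\section{The CMDP-PSRL Algorithm}

For a kernel $Q$, let $\mathcal D(Q)$ be the set of probability distributions $d$ on $\cS\times\cA$ satisfying
\begin{equation}\label{eq:flow}
d(s'):=\sum_ad(s',a)=\sum_{s,a}d(s,a)Q(s'|s,a)\qquad\text{for all }s'.
\end{equation}
The \emph{policy of $d$} is $\pi(a|s)=d(s,a)/d(s)$, taken to be uniform where $d(s)=0$. If $T_M(Q)<\infty$, then $\mathcal D(Q)$ consists of the steady-state distributions of the stationary policies. Hence $\lambda^*(Q)$ is the value of the linear program \citep{altman1999constrained}
\begin{equation}\label{eq:lp}
\max\big\{\ip dr:\ d\in\mathcal D(Q),\ \ip d{c^k}\le C_k\text{ for all }k\big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{\NAM\ with a given epoch rule}\label{alg}
\begin{algorithmic}[1]
\For{epochs $e=1,2,\dots$}
\State Draw $\tilde P_e$ from the posterior of $P$ given the history.
\State Let $d_e$ solve \eqref{eq:lp} for $Q=\tilde P_e$, breaking ties measurably.
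\State Follow the policy $\pi_e$ of $d_e$ until the rule ends the epoch.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $N_e(s,a)$ count the visits to $(s,a)$ before epoch $e$, and put $N_e^+=\max(1,N_e)$. We consider two rules, neither of which needs $T$ or $T_M$.
\begin{description}
\item[Doubling rule \citep{agarwal2022regret}.] Epoch $e$ ends once some pair $(s,a)$ has been visited $N_e^+(s,a)$ times within it.
\item[Clock rule.] Epoch $e$ lasts $\lceil e/(SA)\rceil$ steps.
\end{description}
By construction,
\begin{equation}\label{eq:ps}
\text{$\tilde P_e$ and $P$ have the same law given the history before epoch $e$.}
\end{equation}
In particular, Assumption~\ref{as:feasible} makes every sampled program feasible almost surely. No feasibility lemma is needed, and the published instruction to drop an infeasible constraint is never used.

The published pseudocode uses the prior with independent Dirichlet$(1,\dots,1)$ rows. For $S\ge3$ it satisfies Assumption~\ref{as:mix} (Lemma~\ref{lem:dirichlet}). If it gives positive probability to infeasible kernels, Assumption~\ref{as:feasible} calls for conditioning it on feasibility, which amounts to redrawing the Dirichlet sample until \eqref{eq:lp} is feasible. The pseudocode also chooses its very first action uniformly. The first epoch lasts one step, so this adds at most $1$ to our upper bounds (omit $t=1$ from the sums). It does not affect the lower bounds.

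\section{Analysis}\label{sec:analysis}

We use two facts about a kernel $P$ with $T_M<\infty$ and a policy $\pi$. First, if $g:\cS\times\cA\to\mathbb R$ has long-term average $\gamma$ under $P$ and $\pi$, then Poisson's equation
\begin{equation}\label{eq:poisson}
\gamma+h(s)=\sum_a\pi(a|s)\,(g+Ph)(s,a)\qquad\text{for all }s
\end{equation}
has a unique solution with $\min h=0$. Indeed, by irreducibility the null space of $I-P_\pi$ consists of the constants, so its range consists of the functions of stationary mean zero. Second, for any $h:\cS\to\mathbb R$,
\begin{equation}\label{eq:span}
P_\pi h\le h+1\quad\Longrightarrow\quad\max h-\min h\le T_M .
\end{equation}
To see this, start the chain at a minimizer of $h$ and stop the supermartingale $h(s_t)-t$ when the chain reaches a given maximizer.

The main lemma compares the average predicted by a model $Q$ with a single step under $P$.

\begin{lemma}\label{lem:compare}
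Let $T_M=T_M(P)<\infty$, let $Q$ be any kernel, and let $\epsilon(s,a)=\tv{Q(\cdot|s,a)-P(\cdot|s,a)}$. Let $d\in\mathcal D(Q)$ have policy $\pi$. For every $f:\cS\times\cA\to[0,1]$ there is an $h:\cS\to[0,T_M]$ such that
\[
\ip df+h(s)\le\sum_a\pi(a|s)\,(f+T_M\epsilon+Ph)(s,a)\qquad\text{for all }s.
\]
\end{lemma}

\begin{proof}
Let $\gamma_0$ be the long-term average of $f+T_M\epsilon$ under $P$ and $\pi$. Put $g=(f+T_M\epsilon)/\max(1,\gamma_0)$, whose average is $\gamma=\min(1,\gamma_0)$, and let $h$ solve \eqref{eq:poisson} with $\min h=0$. Since $g\ge0$ and $\gamma\le1$, \eqref{eq:span} gives $h\le T_M$.

As $g\le f+T_M\epsilon$, it remains to show $\ip df\le\gamma$. This is clear if $\gamma=1$. Otherwise $g=f+T_M\epsilon$. Average \eqref{eq:poisson} with weights $d(s)$, and note that $\sum_sd(s)h(s)=\ip d{Qh}$ by \eqref{eq:flow}. This gives
\[
\gamma=\ip d{f+T_M\epsilon+Ph-Qh}\ge\ip df,
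\]
because $0\le h\le T_M$ implies $Qh-Ph\le T_M\epsilon$.
\end{proof}

Fix $T\ge2$. Let $e(t)$ be the epoch containing time $t$, and set
\[
E=e(T),\qquad\iota=4S\log(AT),\qquad\epsilon_e(s,a)=\tv{\tilde P_e(\cdot|s,a)-P(\cdot|s,a)}.
\]
The next two lemmas bound the accumulated model error.

\begin{lemma}\label{lem:close}
With probability at least $1-2/T$, we have $\epsilon_e(s,a)\le\sqrt{2\iota/N_e^+(s,a)}$ for all $e\le E$ and all $(s,a)$.
\end{lemma}

\begin{proof}
Given $P$, generate the successive transitions from each pair $(s,a)$ as an i.i.d.\ sequence, and let $\hat P_n(\cdot|s,a)$ be the empirical law of its first $n$ terms. Call a kernel $Q$ \emph{consistent at $e$} if, for every pair with $n=N_e(s,a)\ge1$,
\[
\tv{\hat P_n(\cdot|s,a)-Q(\cdot|s,a)}\le\sqrt{\iota/(2n)}.
\]
For fixed $(s,a)$, $n\le T$ and $B\subseteq\cS$, Hoeffding's inequality shows that $\hat P_n(B|s,a)-P(B|s,a)$ exceeds $\sqrt{\iota/(2n)}$ with probability at most $\exp(-\iota)$. Hence, for each $e$,
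\[
\bbP(e\le E\text{ and $P$ is not consistent at $e$})\le2^SSAT\exp(-\iota)\le T^{-2}.
\]
The history before epoch $e$ determines both the event $e\le E$ and the set of consistent kernels. By \eqref{eq:ps}, the same bound therefore holds for $\tilde P_e$. A union bound over $e\le T$ and the triangle inequality prove the claim for visited pairs. For the other pairs, $\epsilon_e\le1\le\sqrt{2\iota}$.
\end{proof}

\begin{lemma}\label{lem:count}
If $T\ge SA$, then under either rule
\[
E\le3\sqrt{SAT}\qquad\text{and}\qquad\sum_{t=1}^TN^+_{e(t)}(s_t,a_t)^{-1/2}\le6\sqrt{SAT}.
\]
\end{lemma}

\begin{proof}
Let $n(s,a)$ count the visits through time $T$. By the Cauchy--Schwarz inequality,
\[
\sum_{s,a}\sum_{j=1}^{n(s,a)}j^{-1/2}\le2\sum_{s,a}\sqrt{n(s,a)}\le2\sqrt{SAT}.
\]
Under the doubling rule, a pair with $n\ge1$ visits ends at most $1+\log_2n\le2\sqrt n$ epochs, so $E\le1+2\sqrt{SAT}$. At its $j$th visit we have $N_e^+\ge j/2$, so the sum is at most $2\sqrt{2SAT}$.

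Under the clock rule, $T\ge\sum_{e<E}e/(SA)$ gives $E\le1+\sqrt{2SAT}$. These epochs have length at most $L=\lceil E/(SA)\rceil$. The first $L$ visits to all pairs contribute at most $SAL\le E+SA\le4\sqrt{SAT}$. At visit $j>L$ we have $N_e\ge j-L$, so the other visits contribute at most $2\sqrt{SAT}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:mix}--\ref{as:feasible} hold and let $T\ge2$. With either rule, Algorithm~\ref{alg} satisfies
\[
\E[R^k(T)]\le34\,\bar T_MS\sqrt{AT\log(AT)}\qquad\text{for every }k.
\]
With the clock rule, it also satisfies
\[
\E[R(T)]\le34\,\bar T_MS\sqrt{AT\log(AT)}.
\]
\end{theorem}

\begin{proof}
If $T<SA$, both regrets are at most $T\le\sqrt{SAT}$, which suffices. So let $T\ge SA$. For $f:\cS\times\cA\to[0,1]$, we bound the gap between the predicted and realized totals,
\[
D_f=\sum_{t=1}^T\big(\ip{d_{e(t)}}f-f(s_t,a_t)\big).
\]
Let $h_e$ be the function from Lemma~\ref{lem:compare} for $Q=\tilde P_e$ and $d=d_e$. Let $\mathcal G_t$ be generated by $P$ and everything observed or drawn before $a_t$ is chosen. Writing $e=e(t)$, put
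\[
Y_t=f(s_t,a_t)+T_M\epsilon_e(s_t,a_t)+h_e(s_{t+1})\in[0,3T_M],\qquad\xi_t=\E[Y_t\mid\mathcal G_t]-Y_t.
\]
Lemma~\ref{lem:compare} says that $\ip{d_e}f+h_e(s_t)\le Y_t+\xi_t$. Sum over $t$. The $h_e$ terms telescope to at most $T_M$ in each epoch, so
\[
D_f\le T_M\sum_{t=1}^T\epsilon_{e(t)}(s_t,a_t)+T_ME+\sum_{t=1}^T\xi_t.
\]
On the event of Lemma~\ref{lem:close}, Lemma~\ref{lem:count} bounds the first two terms. Off that event we use $D_f\le T$. Given $P$, the $\xi_t$ are martingale differences bounded by $3T_M$, so orthogonality gives $\E[\,|\sum_t\xi_t|\mid P]\le3T_M\sqrt T$. Therefore
\begin{equation}\label{eq:master}
\E[(D_f)_+]\le\bar T_M\big(6\sqrt{2\iota SAT}+3\sqrt{SAT}+3\sqrt T\big)+2\le17\,\bar T_M\sqrt{\iota SAT},
\end{equation}
and the last expression is the bound in the theorem.

For a constraint, take $f=1-c^k$. Since $\ip{d_e}{c^k}\le C_k$, we have $R^k(T)\le(D_f)_+$.

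For the reward, take $f=r$. Since $\ip{d_e}r=\lambda^*(\tilde P_e)$,
\begin{equation}\label{eq:reward}
R(T)=D_r+\sum_{t=1}^T\big(\lambda^*(P)-\lambda^*(\tilde P_{e(t)})\big).
\end{equation}
Under the clock rule $e(t)$ is deterministic, so each term of the sum has mean zero by \eqref{eq:ps}.
\end{proof}

\section{Evaluation of the Doubling Rule}\label{sec:lower}

Only the last sentence of the proof needs the clock rule. \citet{agarwal2022regret} assign mean zero to the sum in \eqref{eq:reward} under the doubling rule, where $e(t)$ depends on $P$ and on the samples. We now show that the conclusion fails along with this step.

Take $\cS=\{0,1,2\}$, $\cA=\{1,2\}$ and initial state $1$. For a small $\delta>0$, let
\[
r(0,1)=1,\qquad r(0,2)=\delta,\qquad r(s,a)=0\quad\text{for }s\ne0.
\]
Let $\mu_\eta$ be the prior whose rows are independent and uniform on the probability vectors with all entries at least $\eta$. Thus $\mu_0$ is the published Dirichlet prior. Call a kernel \emph{positive} if all its entries are positive.

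\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1/2)$ there is a $\delta>0$ such that the following hold under the doubling rule, with $K=1$, as $T\to\infty$.
\begin{enumerate}
\item[(a)] Let $c^1\equiv0$ and $C_1=1$. For each prior $\mu_\eta$ with $0\le\eta\le\delta/16$, we have $\E[R(T)]=\Omega(T^{1-\alpha})$.
\item[(b)] Let $c^1=1-r$ and $C_1=1-0.35\delta$. Let the algorithm use $\mu_0$ and drop the constraint when a sample is infeasible, as published. There is a nonempty open set of positive kernels, each feasible with slack $\delta/20$, on which $\E[R(T)\mid P]$ and $\E[R^1(T)\mid P]$ are uniformly $\Omega(T^{1-\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Outline]
A sample recommends action $2$ in state $0$ only if its row for that pair lies in a set of prior probability $O(\delta)$. Until the pair is tried, this row is drawn from the prior. There are $O(\log T)$ draws, so the pair is never tried with probability at least of order $T^{-O(\delta)}$. On an open set of kernels, omitting it costs a constant per step. Appendix~\ref{app} gives the full proof.
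\end{proof}

Part (a) with $\eta>0$ contradicts the reward bound in \eqref{eq:claimed} for a prior under which all the published hypotheses hold, for large $T$, with deterministic constants. Part (a) with $\eta=0$ contradicts it for the Dirichlet prior with the right side averaged over $P$, since that average is $O(\sqrt{T\log T})$ by Lemma~\ref{lem:dirichlet}. Part (b) contradicts both bounds for a fixed kernel. It also shows that the constraint bound needs the sampling prior to respect feasibility: strict feasibility of the true kernel alone is not enough.

\section{Conclusion}

One Poisson equation in the true model controls the gap between what a sampled model predicts and what its policy earns. This yields $O(\bar T_MS\sqrt{AT\log(AT)})$ bounds for any prior on feasible CMDPs with integrable mixing time, without Slater's condition or aperiodicity. The constraint guarantee of \citet{agarwal2022regret} holds with their doubling rule. Their reward guarantee fails with that rule and holds at the stated rate with a fixed schedule.

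\appendix
\section{Proof for the Lower Bounds}\label{app}

\subsection{Variable Definitions}

Given $\alpha$, choose $\delta\in(0,1/3)$ with $(1-3\delta)^{12}=2^{-\alpha}$. Call a probability vector $(z_0,z_1,z_2)$ \emph{discouraging} if $z_1,z_2\ge\delta$.

For a positive kernel $P$ in the example, let $\lambda^+(P)$ be the unconstrained optimal average reward. Let $\lambda^-(P)\le\lambda^+(P)$ be the optimum when the pair $(0,2)$ is forbidden. Both are continuous in $P$, being maxima over finitely many deterministic policies.

\subsection{Auxiliary Lemmas}

The first lemma shows that the constants in \eqref{eq:claimed} are integrable under the Dirichlet prior.

\begin{lemma}\label{lem:dirichlet}
Let $S\ge3$, let $P$ be positive, and put $W=\prod_{s,a,s'}P(s'|s,a)^{-1/2}$. Then $T_M\le W$, and one may take $C=2$ and $\rho=1-1/W$. Under independent Dirichlet$(1,\dots,1)$ rows, $\E[W]<\infty$.
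\end{lemma}

\begin{proof}
Since $P_\pi(s,s')\ge\prod_aP(s'|s,a)$, a product of entries of $P_\pi$ at distinct positions is at least $W^{-2}$. Any states $i,k$ are joined by two paths of length two that use four distinct edges. For $i\ne k$, take $i\to i\to k$ and $i\to j\to k$ with $j$ a third state. For $i=k$, pass through two different other states. The AM--GM inequality now gives $P_\pi^2(i,k)\ge2/W$.

Each block of two steps thus hits a given target with probability at least $2/W$, so $T_M\le W$. Two copies of the chain can also be coupled to meet with at least this probability in each block. The distance to stationarity at time $t$ is therefore at most $(1-2/W)^{\lfloor t/2\rfloor}\le2(1-1/W)^t$. Finally, $\E[W]$ is a constant times a product of Dirichlet integrals with all parameters $1/2$, and these are finite.
\end{proof}

The second lemma describes the optimal policies in the example.

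\begin{lemma}\label{lem:example}
(i) If $Q$ is positive and $Q(\cdot|0,2)$ is discouraging, then every stationary policy that maximizes the average reward under $Q$ has $\pi(2|0)=0$.

(ii) The open set $U$ of kernels with all entries above $\delta/16$, $\lambda^-<0.3\delta$ and $\lambda^+>0.4\delta$ is nonempty.
\end{lemma}

\begin{proof}
Fix a positive $Q$ and a policy on states $1$ and $2$. Let $H(s)$ be the mean time to reach $0$ from $s\ne0$. The mean return time to $0$ after action $a$ is $\tau_a=1+\sum_{s\ne0}Q(s|0,a)H(s)$. With $x=\pi(2|0)$, the average reward is the mean reward of an excursion divided by its mean length:
\begin{equation}\label{eq:renewal}
\frac{(1-x)+x\delta}{(1-x)\tau_1+x\tau_2}.
\end{equation}
If $Q(\cdot|0,2)$ is discouraging, then $\tau_2>\delta\tau_1$ by termwise comparison. So \eqref{eq:renewal} is strictly less than $1/\tau_1$ whenever $x>0$, which proves (i).

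For (ii), let the row of $(0,2)$ be $(1-\frac\delta4,\frac\delta8,\frac\delta8)$ and let every other row be $(\frac\delta4,\frac12-\frac\delta8,\frac12-\frac\delta8)$. Then $H(1)=H(2)=\tau_1=4/\delta$ and $\tau_2=2$. By \eqref{eq:renewal}, $\lambda^-=\delta/4$ and $\lambda^+=\delta/2$.
\end{proof}

\subsection{Proof of the Result from the Main Text}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\eta=0$ in part (b). In both parts the samples are almost surely positive, and $\pi_e$ maximizes the unconstrained average reward under $\tilde P_e$. In (a) the constraint is vacuous. In (b) it reads $\ip dr\ge0.35\delta$, so it either leaves the maximizers unchanged or is dropped.

\emph{The pair $(0,2)$ may never be played.} Each of the six pairs ends at most $1+\log_2T$ epochs by time $T$, so $E\le m:=\lfloor7+6\log_2T\rfloor$. The posterior has independent rows, and the row of an unplayed pair keeps its prior law. We may therefore draw $Z_1,\dots,Z_m$ from that law in advance, independently of each other, of $P$ and of all other randomness, and use $Z_e$ as $\tilde P_e(\cdot|0,2)$ while $(0,2)$ is unplayed.

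Let $G$ be the event that all the $Z_e$ are discouraging. Comparing areas of triangles,
\[
\bbP(G)=\Big(\frac{1-\eta-2\delta}{1-3\eta}\Big)^{2m}\ge(1-3\delta)^{14+12\log_2T}\ge\tfrac12T^{-\alpha}.
\]
On $G$, Lemma~\ref{lem:example}(i) and induction on $e$ show that $(0,2)$ is not played through time $T$.

\emph{The cost of not playing it.} In a finite MDP where every stationary policy is irreducible, the optimal average reward $\lambda$ satisfies $\lambda+h(s)=\max_a(r+Ph)(s,a)$ for some $h$ \citep[Section~8.4]{puterman}. Applying \eqref{eq:span} to a maximizing policy gives $\max h-\min h\le T_M$. By telescoping, any history-dependent strategy earns at most $T\lambda+T_M$ in expectation over $T$ steps.

Conditioning on $G$ or on $G^c$ does not change the transition law. We apply this bound to the MDP without $(0,2)$ and to the full MDP, and obtain for every positive $P$
\begin{equation}\label{eq:cond}
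\E\Big[\sum_{t=1}^Tr(s_t,a_t)\Bigm|P,G\Big]\le T\lambda^-+T_M,\qquad
\E\Big[\sum_{t=1}^Tr(s_t,a_t)\Bigm|P,G^c\Big]\le T\lambda^++T_M.
\end{equation}
We have $\lambda^*=\lambda^+$ for all positive $P$ in (a), and for all $P\in U$ in (b). For these kernels,
\begin{equation}\label{eq:pointwise}
\E[R(T)\mid P]\ge\tfrac12T^{1-\alpha}\big(\lambda^+(P)-\lambda^-(P)\big)-T_M(P).
\end{equation}

For (a), average \eqref{eq:pointwise} over the prior to get
\[
\E[R(T)]\ge\frac{\delta}{20}\,\mu_\eta(U)\,T^{1-\alpha}-\bar T_M.
\]
Here $\mu_\eta(U)>0$ by Lemma~\ref{lem:example}(ii). Also $\bar T_M<\infty$ by Lemma~\ref{lem:dirichlet}, as $W$ is integrable for $\eta=0$ and bounded for $\eta>0$.

For (b), let $P\in U$. Then $T_M\le16/\delta$, and a reward-optimal policy has average cost $1-\lambda^+<C_1-\delta/20$. The reward bound follows from \eqref{eq:pointwise}. Since $R^1(T)=\big(0.35\delta T-\sum_tr(s_t,a_t)\big)_+$, the first inequality in \eqref{eq:cond} gives
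\[
\E[R^1(T)\mid P]\ge\tfrac12T^{-\alpha}\Big(\frac{\delta T}{20}-\frac{16}\delta\Big)_+=\Omega(T^{1-\alpha}).\qedhere
\]
\end{proof}

\end{document}
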